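# Sharp Bounds on the Number of Privileged Directions in Modifier Adaptation for Strongly Convex Parametric Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Directional Modifier Adaptation (D-MA) lowers the experimental cost of real-time optimization by measuring plant derivatives in a few privileged directions. With $p$ uncertain parameters, $p$ directions recover the plant optimum to first order in the parameter error. This paper determines how many directions are needed to recover it *exactly*. The model is strongly convex in its $n$ inputs and depends smoothly on parameters that range over a box of any size. The plant is a member of this family, measurements are noise-free, and the directions are functions of the current operating point.

For unconstrained problems with $n\ge 3p+3$, exactly $2p+2$ continuous direction fields are needed in the worst case to make the plant optimum the unique fixed point. Exactly $2p+3$ are needed if the estimated gradient must also always yield a descent direction. Without continuity, both numbers are $p+2$. The rule with $2p+3$ directions is explicit, and only one of its directions moves. It remains exact for convex constraints that satisfy a constraint qualification. For unconstrained problems with a quadratic on-line model, scaled inputs and a suitable filter gain, it converges globally and monotonically. The lower bounds rest on the Borsuk–Ulam theorem.

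## 1 Introduction

Real-time optimization (RTO) uses measurements to steer a process to its optimum when the available model is inaccurate. Modifier Adaptation (MA) does so by correcting the model with measured constraint values and gradients, so that its fixed points satisfy the Karush–Kuhn–Tucker (KKT) conditions of the plant (Marchetti et al., 2009). Each gradient costs as many experiments as there are inputs.

Costello et al. (2016) introduced D-MA to reduce this cost. Plant derivatives are measured in a few privileged directions, and the model supplies the rest of the gradient. Their Theorem 3.1 shows that a limit point is a KKT point of the plant problem restricted to those directions. Their Theorem 3.2 takes the $p$ sensitivities of the Lagrangian gradient as directions. It shows that the plant optimum is then a fixed point, provided that terms of second order in the parameter error are neglected.

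Later work has refined the method. Singhal et al. (2017, 2018) address large uncertainty by recomputing the directions at each operating point from a global sensitivity analysis. Rodrigues et al. (2022) use the active set and sensitivity analysis to discard directions, and Gros (2017) relates D-MA to optimal experimental design. Sensitivity-based rules try to capture the error in the model gradient. They are exact when the privileged subspace contains every such error. However, that subspace can be the whole input space even if only one parameter is uncertain (Section 2.3).

Can exact optimality be obtained with a number of directions that depends on $p$ alone? To our knowledge, neither such a guarantee nor a matching lower bound has been available. This paper answers the question for strongly convex models with parametric mismatch, noise-free measurements, and directions that depend only on the current operating point:

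1. *Exact optimality.* An explicit continuous rule with $2p+3$ directions makes the fixed points of D-MA coincide with the KKT points of the plant. Convex constraints are allowed, under a constraint qualification.
2. *Global convergence.* For unconstrained problems with a quadratic on-line model and scaled inputs, this rule converges monotonically to the plant optimum for an explicit range of filter gains.
3. *Matching lower bounds.* For unconstrained problems with $n\ge3p+3$, the worst-case number of directions is determined exactly, with and without continuity and with and without a descent requirement (Table 1).

Several tools come from other fields. The dimension counts follow the generic-projection argument of Whitney (1936); a related count shows that $2p+1$ experiments identify $p$ parameters (Sontag, 2002). Here the count is applied to Pareto sets, whose manifold structure is known (Hillermeier, 2001). The moving direction adapts the common descent direction of Fliege and Svaiter (2000). The strongest lower bound uses the sphere of pairs of disjoint faces from the proof of the van Kampen–Flores theorem (see Matoušek, 2003).

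Section 2 reviews D-MA and states the main theorem. Section 3 constructs the direction rules, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 RTO via Directional Modifier Adaptation

### 2.1 Problem formulation

Consider the family of problems

$$
\min_{u\in\mathbb R^n}\ \phi(u,\theta)\quad\text{subject to}\quad g(u,\theta)\le 0, \tag{2.1}
$$

with $p\ge1$ parameters, scaled so that $\theta\in\Theta=[-1,1]^p$. The nominal model has $\theta=0$. The plant corresponds to an unknown $\theta\in\Theta$, and its constraint values and directional derivatives are measured exactly. Gradients are column vectors taken with respect to $u$, and $\|\cdot\|$ is the Euclidean norm.

**Assumption 1.** The functions $\phi$ and $g$ are $C^2$ on $\mathbb R^n\times\Theta'$ for an open set $\Theta'\supset\Theta$. Each $g_j$ is convex in $u$, and $\mu I\preceq\nabla^2\phi\preceq MI$ for some $M\ge\mu>0$.

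**Assumption 2.** For any $\theta_1,\dots,\theta_k\in\Theta$ and positive weights $w_i$ with sum one, the averaged constraints $\sum_i w_i\,g(u,\theta_i)\le0$ have linearly independent active gradients at every feasible point.

Assumption 2 is void for unconstrained problems, and it holds for ordinary input bounds. The Lagrangian gradient and the complementarity residual are

$$
\ell_\theta(u,\nu)=\nabla\phi(u,\theta)+\sum_j\nu_j\nabla g_j(u,\theta),\qquad
E_\theta(u,\nu)=\sum_j\big(\min\{\nu_j,-g_j(u,\theta)\}\big)^2 .
$$

Thus $(u,\nu)$ is a KKT pair of plant $\theta$ if and only if $\ell_\theta=0$ and $E_\theta=0$. Without constraints, $\nu$ is absent, $\ell_\theta=\nabla\phi(\cdot,\theta)$ and $E_\theta=0$.

### 2.2 The D-MA iteration

**Definition 2.1** (Direction Rule). *A rule with $r$ directions is a map $(u,\nu)\mapsto U(u,\nu)\in\mathbb R^{n\times r}$. It may be designed with full knowledge of the family (2.1), but it is the same for every plant. The rule is continuous if its entries are continuous.*

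The columns may become linearly dependent at some points, as those of a sensitivity matrix can. Let $P=UU^+$ be the orthogonal projector onto their span, and let $Q=I-P$.

---

**Algorithm: D-MA** (Costello et al., 2016, with the directions evaluated at the current point)

Choose a filter gain $K\in(0,1]$ and initial modifiers. For $k=1,2,\dots$:

1. Compute a KKT pair $(u_k,\nu_k)$ of
$$
\min_u\ \phi(u,0)+(\lambda^\phi_{k-1})^Tu\quad\text{s.t.}\quad g(u,0)+\epsilon_{k-1}+(\lambda^g_{k-1})^T(u-u_{k-1})\le0. \tag{2.2}
$$
2. At $u_k$, measure the plant constraints and the plant derivatives along the columns of $U(u_k,\nu_k)$.
3. Update
$$
\begin{aligned}
\epsilon_k&=(1-K)\epsilon_{k-1}+K\,[g(u_k,\theta)-g(u_k,0)],\\
\lambda_k^\phi&=(1-K)\lambda^\phi_{k-1}+K\,P(u_k,\nu_k)\,[\nabla\phi(u_k,\theta)-\nabla\phi(u_k,0)],
\end{aligned}
$$
and update each column of $\lambda^g_k$ in the same way as $\lambda_k^\phi$.

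---

The algorithm estimates the Lagrangian gradient of the plant by

$$
G_\theta=P\ell_\theta+Q\ell_0 . \tag{2.3}
$$

At a fixed point, the modifiers equal their unfiltered values. Substituting these values into the KKT conditions of (2.2) shows that $(u,\nu)$ is a fixed point if and only if

$$
G_\theta(u,\nu)=0\quad\text{and}\quad E_\theta(u,\nu)=0. \tag{2.4}
$$

If there are no constraints and the nominal cost is $\frac12\|u-u^\circ\|^2$, then $u_{k+1}=u^\circ-\lambda_k^\phi$ and $\ell_0=u-u^\circ$. The iteration then reduces to

$$
u_{k+1}=u_k-K\,G_\theta(u_k). \tag{2.5}
$$

### 2.3 How many directions are needed?

**Definition 2.2** (Exact and Improving Rules). *A rule is exact if, for every $\theta\in\Theta$, the fixed points (2.4) are precisely the KKT pairs of the plant. For an unconstrained problem, a rule is improving if it is exact and $\ell_\theta^TG_\theta>0$ for all $u$ and $\theta\in\Theta$ with $\ell_\theta(u)\ne0$.*

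The inequality says that $-G_\theta$ is a descent direction for the plant. If it fails at a point where $G_\theta\neq0$, then by strict convexity the step (2.5) raises the plant cost for every filter gain.

As an illustration, take $p=1$ and $\phi=\frac12\|u-c(\theta)\|^2$ with $c(\theta)=(\theta,\theta^2,\dots,\theta^n)$. Local sensitivity analysis selects the first coordinate axis. For the plant $\theta=1$, D-MA then reduces the optimality loss only from $n/2$ to $(n-1)/2$. Capturing all gradient errors would take $n$ directions, since the vectors $c(\theta)$ span $\mathbb R^n$. The next theorem shows that five directions suffice for every one-parameter model in the class.

**Theorem 2.1** (Number of Privileged Directions). *Let $p\ge1$ and $n\ge3p+3$. Table 1 gives the smallest $r$ such that every unconstrained model satisfying Assumption 1 admits a rule of the stated type with $r$ directions.*

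Table 1: Worst-case number of privileged directions.

| Type of rule | Exact | Improving |
|---|---|---|
| Constant, or continuous with constant rank | $n$ | $n$ |
| Continuous | $2p+2$ | $2p+3$ |
| Arbitrary | $p+2$ | $p+2$ |

The upper bounds follow from the choice $U=I$, Theorem 3.1, and Propositions 3.1 and 3.2. The lower bounds are Theorem 4.1.

## 3 Exact Directional Modifier Adaptation

Assumptions 1 and 2 hold throughout this section.

### 3.1 Basic idea

Fix a matrix $V\in\mathbb R^{n\times m}$ with orthonormal columns. At a given operating point, the plants that appear optimal along these directions form the compact set

$$
Z(u,\nu)=\{\theta\in\Theta:\ V^T\ell_\theta(u,\nu)=0,\ E_\theta(u,\nu)=0\}.
$$

There is no need to reconstruct their gradients. It is enough to find one vector $f$ that makes an acute angle with all of them. One further direction, $\ell_0-f$, then forces $Q\ell_0=Qf$, so that $f$ replaces the model gradient in (2.3).

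Fix $\eta\in(0,1)$ and define

$$
\omega(u,\nu)=\max_{f\in\mathbb R^n}\ \left[\ \min_{\theta\in\Theta}\Big\{\ell_\theta^Tf+\frac\eta2\|V^T\ell_\theta\|^2+E_\theta\Big\}-\frac{\|f\|^2}{2\eta}\ \right]. \tag{3.1}
$$

This problem involves only the model. Its objective is jointly continuous, strongly concave in $f$, and nonnegative at $f=0$. Hence $\omega\ge0$, and the maximizer $f(u,\nu)$ is unique and locally bounded. It follows that $f$ and $\omega$ are continuous. The proposed rule is

$$
U(u,\nu)=\big[\,V,\ \ \ell_0(u,\nu)-f(u,\nu)\,\big]. \tag{3.2}
$$

**Lemma 3.1** (Descent Inequality). *For any $V$ with orthonormal columns, rule (3.2) satisfies, at every $(u,\nu)$ and for every $\theta\in\Theta$,*

$$
\ell_\theta^TG_\theta+E_\theta\ \ge\ (1-\eta)\|G_\theta\|^2+\omega . \tag{3.3}
$$

*Proof.* We drop the subscript $\theta$. Since $Q(\ell_0-f)=0$, we have $G=P\ell+Qf$, and so

$$
\ell^TG=\|P\ell\|^2+\ell^Tf-(P\ell)^T(Pf).
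$$

Equation (3.1) and the bound $\|V^T\ell\|\le\|P\ell\|$ give

$$
\ell^Tf+E\ge\omega+\frac{\|f\|^2}{2\eta}-\frac\eta2\|P\ell\|^2 .
$$

Also, $(P\ell)^T(Pf)\le\frac\eta2\|P\ell\|^2+\frac1{2\eta}\|Pf\|^2$. Together these yield

$$
\ell^TG+E\ge(1-\eta)\|P\ell\|^2+\frac1{2\eta}\|Qf\|^2+\omega .
$$

The claim follows from $1/(2\eta)\ge1-\eta$ and $\|G\|^2=\|P\ell\|^2+\|Qf\|^2$. □

### 3.2 Choosing the constant directions

By (3.3), every fixed point is a zero of $\omega$. We show that these zeros lie on manifolds whose dimensions do not depend on $n$.

For $k\ge1$ and a set $\mathcal A$ of constraint indices, let $T_{k,\mathcal A}$ consist of the tuples $(w,\theta_1,\dots,\theta_k,u,\nu)$ with the following properties:

- The weights $w_i$ are positive with sum one, and $\theta_i\in\Theta'$.
- $\nu_j>0$ for $j\in\mathcal A$, and $\nu_j=0$ otherwise.
- The vectors $\sum_iw_i\nabla g_j(u,\theta_i)$, $j\in\mathcal A$, are linearly independent.
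- The equations below hold:

$$
\sum_i w_i\,\ell_{\theta_i}(u,\nu)=0,\qquad \sum_iw_i\,g_j(u,\theta_i)=0\quad(j\in\mathcal A). \tag{3.4}
$$

The Jacobian of (3.4) with respect to $(u,\nu_{\mathcal A})$ is a KKT matrix with a positive definite Hessian block and independent constraint gradients. It is therefore nonsingular. By the implicit function theorem, $T_{k,\mathcal A}$ is empty or a $C^1$ manifold of dimension

$$
q_k=kp+k-1 .
$$

**Lemma 3.2** (Zeros of $\omega$). *If $\omega(u,\nu)=0$, then for some $k$ and $\mathcal A$ there is a tuple $(w,\theta_1,\dots,\theta_k,u,\nu)\in T_{k,\mathcal A}$ such that all $\theta_i\in Z(u,\nu)$ and $\ell_{\theta_1},\dots,\ell_{\theta_{k-1}}$ are linearly independent.*

*Proof.* Suppose that the compact convex hull of $\{\ell_\theta:\theta\in Z\}$ does not contain $0$. Then some $f$ satisfies $\ell_\theta^Tf>1$ on an open neighborhood of $Z$ in $\Theta$ (which is empty if $Z$ is). Outside this neighborhood, $\frac\eta2\|V^T\ell_\theta\|^2+E_\theta$ has a positive lower bound. The objective in (3.1) is then positive at $tf$ for small $t>0$, which contradicts $\omega=0$.

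Hence $\sum_{i\le k}w_i\ell_{\theta_i}=0$ for some $\theta_i\in Z$ and positive weights with sum one. Take $k$ minimal. If the first $k-1$ vectors satisfied a nontrivial linear relation, subtracting a suitable multiple of it would remove one weight, keep the others nonnegative, and leave $w_k$ unchanged. This would contradict minimality.

Finally, let $\mathcal A=\{j:\nu_j>0\}$. The equations $E_{\theta_i}=0$ give $\nu\ge0$, $g(u,\theta_i)\le0$, and $g_j(u,\theta_i)=0$ for $j\in\mathcal A$. By Assumption 2, the tuple lies in $T_{k,\mathcal A}$. □

Below, "almost every" refers to the rotation-invariant distribution.

**Lemma 3.3** (General Position). *Let $T$ be a $q$-dimensional $C^1$ submanifold of a Euclidean space, and let $A:T\to\mathbb R^{n\times j}$ and $b:T\to\mathbb R^n$ be $C^1$, with $j\ge0$. Almost every $m$-dimensional subspace $\mathcal V$ has the following properties.*

*(a) If $jm>q$, there is no $t$ at which $A(t)$ has rank $j$ and its columns are orthogonal to $\mathcal V$.*

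*(b) If $jm+n-j-m>q$, there is no such $t$ at which also $0\ne b(t)\in\mathcal V$.*

*Proof.* Set $i=0$ in case (a) and $i=1$ in case (b). An offending $t$ lies in the open set where the $j+i$ vectors concerned are independent. Cover this set by countably many charts, on each of which Gram–Schmidt orthogonalization completes these vectors to a $C^1$ orthogonal matrix $O(t)$.

An offending subspace has the form $O(t)\mathcal W$, where $\mathcal W$ is orthogonal to the first $j$ coordinate vectors and contains the next $i$. Such subspaces $\mathcal W$, if any exist, form a manifold of dimension $(m-i)(n-j-m)$. In both cases, the hypothesis reads

$$
q+(m-i)(n-j-m)<m(n-m).
$$

The right-hand side is the dimension of the Grassmannian, in which a $C^1$ image of a manifold of lower dimension has measure zero. □

**Lemma 3.4** (No False Optima). *Let $m=2p+2\le n$. For almost every $V$, if $\omega(u,\nu)=0$ and $\theta\in Z(u,\nu)$, then $\ell_\theta(u,\nu)=0$.*

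*Proof.* For each $k\ge2$ and each $\mathcal A$, apply Lemma 3.3(a) on $T_{k,\mathcal A}$ with $A=[\ell_{\theta_1},\dots,\ell_{\theta_{k-1}}]$. This is allowed because

$$
(k-1)m-q_k=(k-2)p+k-1>0 .
$$

For almost every $V$, Lemma 3.2 can therefore hold only with $k=1$.

Now apply Lemma 3.3(a) on each $T_{1,\mathcal A}\times\Theta'$, which has dimension $2p<m$. Take $A=\ell_\theta(u,\nu)$, where $\theta$ is the second factor. For almost every $V$, the equation $V^T\ell_\theta=0$ implies $\ell_\theta=0$ on these manifolds. □

### 3.3 Optimality and convergence

**Theorem 3.1** (Exact Optimality with $2p+3$ Directions). *Let Assumptions 1 and 2 hold, and let $m=2p+2\le n$. For almost every $V$, the continuous rule (3.2) has the following properties, simultaneously for all plants $\theta\in\Theta$.*

*(a) It is exact.*

*(b) If the pairs $(u_k,\nu_k)$ and the modifiers converge, the limit pair is a KKT pair of the plant.*

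*(c) If there are no constraints, it is improving.*

*Proof.* Take $V$ as in Lemma 3.4. We first show that

$$
(u_k,\nu_k)\to(u,\nu),\quad G_\theta(u_k,\nu_k)\to0,\quad E_\theta(u,\nu)=0\quad\Longrightarrow\quad\ell_\theta(u,\nu)=0. \tag{3.5}
$$

Inequality (3.3) and the continuity of $\omega$ give $\omega(u,\nu)=0$. The bound $\|V^T\ell_\theta\|\le\|P\ell_\theta\|\le\|G_\theta\|$ gives $\theta\in Z(u,\nu)$. Lemma 3.4 now yields (3.5).

(a) Applied to a constant sequence, (3.5) shows that every fixed point is a KKT pair. Conversely, if $\ell_\theta=0$ and $E_\theta=0$, then (3.3) forces $G_\theta=0$.

(b) Since $K>0$, the unfiltered modifiers have the same limits as the filtered ones. Passing to the limit in the KKT conditions of (2.2) gives $E_\theta(u,\nu)=0$ and $G_\theta(u_k,\nu_k)\to0$. Now apply (3.5).

(c) If $\ell_\theta\ne0$, then $G_\theta\ne0$ by (a), and (3.3) gives $\ell_\theta^TG_\theta>0$. □

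These arguments do not require $\ell_0$ to come from a member of the family. The nominal cost in (2.2) may therefore be replaced by a strictly convex quadratic approximation, as proposed for MA by François and Bonvin (2013). After a linear change of inputs, this approximation is $\frac12\|u-u^\circ\|^2$ up to a constant. The next theorem concerns D-MA run in these scaled inputs. The plant need not be quadratic.

**Theorem 3.2** (Global Convergence). *Consider an unconstrained model satisfying Assumption 1, with $V$ as in Theorem 3.1. Use the cost $\frac12\|u-u^\circ\|^2$ in (2.2) and its gradient as $\ell_0$ in (3.2). Let $K\in(0,1]$ satisfy $K<2(1-\eta)/M$. Then, for every plant and every initial point, D-MA converges to the plant optimum. The plant cost decreases strictly at every iteration that starts from a non-optimal point.*

*Proof.* By (2.5), (3.3) and Assumption 1,

$$
\phi(u_{k+1},\theta)\le\phi(u_k,\theta)-K\Big(1-\eta-\frac{KM}2\Big)\|G_\theta(u_k)\|^2 .
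$$

By exactness, the decrease is strict unless $u_k$ is optimal. Strong convexity implies that the iterates are bounded and that $\sum_k\|G_\theta(u_k)\|^2<\infty$. By (3.5), every accumulation point is the unique plant optimum. □

For small $\eta$, the condition on $K$ approaches the bound $K<2/M$ that applies when full gradients are measured.

### 3.4 Rules with fewer directions

One direction can be saved by giving up descent.

**Proposition 3.1** (Exactness with $2p+2$ Directions). *If $n\ge3p+3$, every unconstrained model satisfying Assumption 1 has a continuous exact rule with $2p+2$ directions.*

*Proof.* Let $C$ be the compact set of optima of all plants, and let $u^\circ\in C$ be the nominal optimum. Take $m=2p+1$, and draw $[V,e]$ at random with $m+1$ orthonormal columns. Define $f$ and $\omega$ from $V$ by (3.1), and let $S=\{u:\ell_0(u)\in\operatorname{range}V\}$. Almost surely, the following hold:

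1. If $u\in C$ and $V^T\ell_\theta(u)=0$, then $\ell_\theta(u)=0$.
2. If $u\in C\setminus\{u^\circ\}$, then $\ell_0(u)\notin\operatorname{range}[V,e]$.
3. If $u\in S\setminus\{u^\circ\}$, then $\omega(u)>0$.

Property 1 follows as in Lemma 3.4, since $m>2p$. Property 2 is Lemma 3.3(b) on $T_{1,\emptyset}$, with $j=0$, $b=\ell_0$ and a subspace of dimension $m+1$, since $n-m-1>p$.

For property 3, suppose that $\omega(u)=0$ and take $k$ from Lemma 3.2. Property 2 excludes $k=1$. Lemma 3.3(b) with $j=1$ and $b=\ell_0$ excludes $k=2$, since $n-1>q_2=2p+1$. Lemma 3.3(a) excludes $k\ge3$, since $(k-1)m-q_k=(k-2)p>0$.

In $\mathbb R^n\setminus\{u^\circ\}$, the sets $C\setminus\{u^\circ\}$ and $S\setminus\{u^\circ\}$ are closed and disjoint. Choose disjoint open neighborhoods $O_1$ and $O_2$ of them, with $\ell_0\notin\operatorname{range}[V,e]$ on $O_1$ and $\omega>0$ on $O_2$. Let $\chi_1,\chi_2:\mathbb R^n\setminus\{u^\circ\}\to[0,1]$ be continuous, equal to one on the respective set and zero outside its neighborhood. Define $U=[V,a]$ with

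$$
a(u)=\chi_1(u)\big[\ell_0(u)-\operatorname{dist}(u,C)\,e\big]+\chi_2(u)\big[\ell_0(u)-f(u)\big],\qquad a(u^\circ)=0 .
$$

Taking $\theta=0$ in (3.1) gives $0\le\omega(u^\circ)\le-\|f(u^\circ)\|^2/(2\eta)$, so $f(u^\circ)=0$. Both brackets thus vanish at $u^\circ$, and $a$ is continuous.

On $C$ we have $a=\ell_0$, so $G_\theta=P\ell_\theta$. By property 1, this vanishes if and only if $\ell_\theta=0$. It remains to show that no $u\notin C$ is a fixed point.

- If $\chi_1(u)>0$, then $\ell_0$, $e$ and the columns of $V$ are independent, and $\operatorname{dist}(u,C)>0$. Hence $Q\ell_0\ne0$.
- If $\chi_2(u)>0$, then $U$ has the same range as (3.2). Hence $\ell_\theta^TG_\theta\ge\omega>0$.
- Otherwise $a(u)=0$ and $u\notin S$. Hence $Q\ell_0\ne0$.

In each case $G_\theta\ne0$. □

**Proposition 3.2** (Discontinuous Rules). *If $n\ge p+2$, every unconstrained model satisfying Assumption 1 has an improving rule with $p+2$ directions.*

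*Proof.* For each $u$, Lemma 3.3(a) with $T=\Theta'$ gives a matrix $V(u)$ with $p+1$ columns such that $V(u)^T\ell_\theta(u)=0$ implies $\ell_\theta(u)=0$. With $U=[V(u),\ell_0(u)]$, we obtain $G_\theta=P\ell_\theta$ and $\ell_\theta^TG_\theta=\|P\ell_\theta\|^2$. Both vanish exactly when $\ell_\theta=0$. □

## 4 Lower Bounds

**Theorem 4.1** (Necessary Number of Directions). *Let $p\ge1$. For each statement below, there is a $C^\infty$ unconstrained model that satisfies Assumption 1, has nominal cost $\frac12\|u\|^2$, and has the stated property.*

*(i) For $n\ge p+2$: every exact rule has at least $p+2$ directions.*

*(ii) For $n\ge2p+2$: every continuous exact rule has at least $2p+2$ directions.*

*(iii) For $n\ge2p+3$: every continuous improving rule has at least $2p+3$ directions.*

*(iv) For any $n$: every continuous exact rule of constant rank has rank $n$.*

We use two standard facts. First, every continuous odd map from the sphere $\mathbb S^{d-1}$ to $\mathbb R^{d-1}$ has a zero; this is the Borsuk–Ulam theorem (Matoušek, 2003). Second, every vector bundle over a compact convex set is trivial. In particular, if $b(x)\in\mathbb R^d$ is continuous and nonzero on such a set, there is a continuous matrix $B(x)\in\mathbb R^{(d-1)\times d}$ whose kernel is spanned by $b(x)$.

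### 4.1 A topological obstruction

A *sheet* is a family $\psi(x,t)$ of strictly convex quadratics in $x\in\mathbb R^d$ whose coefficients are smooth and periodic in each component of $t\in\mathbb R^p$. A smooth family indexed by a point, or by a $p$-dimensional cube, sphere or simplex, can be written as a sheet. For this, use sines, spherical coordinates, or the squared coordinates of a point on the sphere.

Let $\Psi$ be a finite union of sheets, let $D\subset\mathbb R^d$ be compact and convex, and let $\pi:\mathbb S^{d-1}\to D$ be continuous with $\pi(-y)=\pi(y)$. We distinguish two types of direction $y$:

- **Type A.** The point $\pi(y)$ minimizes a member of $\Psi$, and another member has a nonzero gradient parallel to $y$ there.
- **Type B.** At $\pi(y)$, the gradients of two members are a positive and a negative multiple of $y$.

**Lemma 4.1** (Obstruction). *For every $n\ge d+1$, there is a model of the kind described in Theorem 4.1 with the following properties.*

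*(a) If every $y$ is of type A and every point of $D$ minimizes a member of $\Psi$, no continuous rule with at most $d$ directions is exact. If $D$ is a single point, this also holds for discontinuous rules.*

*(b) If every $y$ is of type A or B, no continuous rule with at most $d$ directions is improving.*

*Proof.* *Step 1: the model.* Let $\rho=\max_D\|x\|$, and let $\Gamma$ bound the norms of the gradients of all members on $D$. Set

$$
R=1+2\rho^2+2\Gamma\sqrt{1+\rho^2}.
$$

Write $u=(x,z,z')\in\mathbb R^d\times\mathbb R\times\mathbb R^{n-d-1}$. Take a smooth, compactly supported function $\chi$ that equals one on $D$. For $\psi\in\Psi$, set $h_\psi(x)=\chi(x)\,x^T\nabla\psi(x)/R$ and

$$
\hat\psi(u)=\psi(x)-\delta\,h_\psi(x)\sin\frac{z-R}{\delta}+\frac\Lambda2(z-R)^2+\frac12\|z'\|^2 .
$$

The functions $h_\psi$ and their first two derivatives are uniformly bounded. For small $\delta>0$, the $xx$ block of $\nabla^2\hat\psi$ is therefore uniformly positive definite. The $xz$ block is bounded, and the $zz$ entry is $\Lambda+O(1/\delta)$. For large $\Lambda$, all $\hat\psi$ thus satisfy common Hessian bounds as in Assumption 1.

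Add one auxiliary plant, $\frac12\|u-(0,R+1,0)\|^2$, and combine these finitely many families as follows. Assign to each family its own small cube in $\Theta\setminus\{0\}$, and map that cube affinely onto a full period. This gives functions $\hat\psi_i(u,\theta)$. Take smooth functions $\kappa_i(\theta)\in[0,1]$ that equal one on the respective cubes and have disjoint supports avoiding $0$. The model is

$$
\phi(u,\theta)=\Big(1-\sum_i\kappa_i(\theta)\Big)\frac{\|u\|^2}2+\sum_i\kappa_i(\theta)\,\hat\psi_i(u,\theta).
$$

It satisfies Assumption 1 and contains all the plants just constructed.

For $x\in D$, put $\hat u=(x,R,0)$. Then

$$
\ell_0(\hat u)=\hat u,\qquad\nabla\hat\psi(\hat u)=J_x\nabla\psi(x),\qquad\text{where}\quad J_xy=\Big(y,\,-\frac{x^Ty}R,\,0\Big).
$$

Note that $J_xy$ is orthogonal to $\hat u$, and that $\|J_xy\|\le2\|y\|$ because $R\ge\rho$.

*Step 2: the model gradient is seen.* Suppose that a rule contradicts (a) or (b). After adding zero columns, it has exactly $d$ columns. We claim that $P\hat u\ne0$ for every $x\in D$, where $P=P(\hat u)$.

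If $x$ minimizes a member of $\Psi$, then $\hat u$ is a plant optimum. Exactness gives $Q\hat u=0$, that is,

$$
P\hat u=\hat u . \tag{4.1}
$$

This proves the claim in case (a). In case (b), the auxiliary plant has gradient $a=(x,-1,0)$ at $\hat u$. The descent condition for this plant gives

$$
0<\|Pa\|^2+a^T\hat u-a^TP\hat u\le1+2\rho^2-R+\sqrt{1+\rho^2}\,\|P\hat u\| .
$$

Hence

$$
\|P\hat u\|>2\Gamma . \tag{4.2}
$$

*Step 3: Borsuk–Ulam.* By Step 2, the vector $b(x)=U(\hat u)^T\hat u\in\mathbb R^d$ is nonzero on $D$. Take a continuous $B(x)\in\mathbb R^{(d-1)\times d}$ whose kernel is spanned by $b(x)$. The map

$$
y\longmapsto B(x)\,U(\hat u)^TJ_xy,\qquad x=\pi(y),
$$

is continuous and odd. If $D$ is a point, this is true for any rule. The map therefore has a zero $y$, at which $U^T(J_xy-\tau\hat u)=0$ for some $\tau\in\mathbb R$. Equivalently,

$$
PJ_xy=\tau P\hat u . \tag{4.3}
$$

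*Step 4: contradiction.* Suppose that $y$ is of type A. Then (4.1) holds, and taking the inner product of (4.3) with $\hat u$ gives $\tau\|\hat u\|^2=\hat u^TJ_xy=0$. So $PJ_xy=0$ and $Q\ell_0=0$. The plant whose gradient is a nonzero multiple of $J_xy$ has a non-optimal fixed point at $\hat u$. This contradicts exactness.

Suppose now that we are in case (b) and $y$ is of type B. Of the two plants, choose one whose gradient $\gamma=sJ_xy$ satisfies $t:=s\tau\ge0$. Then $P\gamma=tP\hat u$. Since $\|\gamma\|\le2\Gamma$, inequality (4.2) gives $t<1$. For this plant,

$$
\gamma^TG=\|P\gamma\|^2+\gamma^T\hat u-\gamma^TP\hat u=(t^2-t)\|P\hat u\|^2\le0 .
$$

As $\gamma\ne0$, the rule is not improving. □

### 4.2 Examples for exactness

*Proof of Theorem 4.1(i).* Take $d=p+1$, $D=\{0\}$, and the quadratics $\frac12\|x-c\|^2$ with $c\in\mathbb S^p\cup\{0\}$. Every direction is of type A, so Lemma 4.1(a) applies. □

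*Proof of Theorem 4.1(ii).* Take $d=2p+1$. Write $x=(\xi,v,v_0)\in\mathbb R^p\times\mathbb R^p\times\mathbb R$, and let $D=[0,1]^p\times\{0\}\times\{0\}$. The first sheet consists of the functions $\frac12\|x-x'\|^2$ with $x'\in D$, so every point of $D$ minimizes a member.

For each choice of signs $\sigma,\varepsilon\in\{\pm1\}^p$ and $s\in\{\pm1\}$, add the following sheet, indexed by $c\in[-1,1]^p$:

$$
\psi(x)=\frac12\|\xi-c\|^2+\sum_{i=1}^p\varepsilon_i\xi_iv_i+s\,v_0\big(1-\mathbf 1^T\xi-\sigma^T(\xi-c)\big)+\frac{\Lambda'}2\big(\|v\|^2+v_0^2\big).
$$

These quadratics are strictly convex for large $\Lambda'$.

Given $y$, write $y/\|y\|_1=(a,b,b_0)$. Define $\pi(y)=(|b|,0,0)$, with the absolute value taken componentwise. This map is continuous and even. Let $\sigma,\varepsilon,s$ be the signs of $a,b,b_0$, with either sign allowed for a zero entry, and let $c=|b|-a\in[-1,1]^p$. The gradient of this member at $\pi(y)$ is

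$$
\big(a,\ b,\ s(1-\|b\|_1-\|a\|_1)\big)=(a,b,b_0).
$$

Every direction is thus of type A, and Lemma 4.1(a) applies. □

*Proof of Theorem 4.1(iv).* Take $\phi=\frac12\|u-c(\theta_1)\|^2$. Here $c$ is a smooth curve with $c(0)=0$ whose image on $[-1,1]$ contains the segment from $0$ to each coordinate vector $e_i$. Exactness at the optimum $te_i$ gives $P(te_i)e_i=e_i$ for $0<t\le1$. A continuous matrix of constant rank has a continuous projector. Letting $t\to0$ therefore gives $P(0)=I$. □

### 4.3 An example for descent

The last example uses pairs of plants whose gradients point in opposite directions. Such pairs, together with their operating points, form a set of dimension $q_2=2p+1$. The construction arranges this set into a full sphere of directions.

*Proof of Theorem 4.1(iii).* Let $N=2p+3$ and $d=N-1$. Identify $\mathbb R^d$ isometrically with the hyperplane $\{x\in\mathbb R^N:\mathbf 1^Tx=1\}$. All formulas below use the coordinates of $\mathbb R^N$. Directions lie in $\mathbf 1^\perp$, and $\Pi$ denotes the orthogonal projector onto $\mathbf 1^\perp$. Let $D$ be the standard simplex.

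For each nonzero $c\ge0$ with at most $p+1$ nonzero entries, let

$$
\psi_c(x)=\frac12\Big(\|x\|^2-\frac{(c^Tx)^2}{\|c\|^2}\Big),\qquad\text{so that}\qquad
\nabla\psi_c(x)=\Pi\Big(x-\frac{c^Tx}{\|c\|^2}\,c\Big).
$$

This is half the squared distance to the line spanned by $c$. It is strictly convex on the hyperplane because $\mathbf 1^Tc\ne0$, and its minimizer is $c/\mathbf 1^Tc$. Rescaling $c$ does not change $\psi_c$. These functions therefore form finitely many sheets, one for each $p$-dimensional face of $D$.

Given a unit vector $y\in\mathbf 1^\perp$, subtract its median entry and split the result into its positive and negative parts:

$$
y-\operatorname{med}(y)\,\mathbf 1=a-b .
$$

The vectors $a,b\ge0$ depend continuously on $y$, have disjoint supports, and are not both zero. Each has at most $p+1$ nonzero entries, because $N=2p+3$. Moreover, $\Pi(a-b)=y$.

Set $\alpha=\|a\|^2/\mathbf 1^Ta$ and $\beta=\|b\|^2/\mathbf 1^Tb$, with the value zero for a zero vector. These functions are continuous, since $0\le\alpha\le\max_ia_i$ and likewise for $\beta$. Define

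$$
\pi(y)=\frac{\alpha\beta\,\mathbf 1+\alpha a+\beta b}{\zeta},\qquad\zeta=N\alpha\beta+\|a\|^2+\|b\|^2>0 .
$$

The map $\pi$ is continuous and takes values in $D$. It is even, because replacing $y$ by $-y$ exchanges $a$ and $b$.

If $a\ne0$, then $a^T\pi(y)=(\alpha+\beta)\|a\|^2/\zeta$. Therefore

$$
\nabla\psi_a(\pi(y))=\frac1\zeta\,\Pi\big(\alpha\beta\,\mathbf 1-\beta(a-b)\big)=-\frac\beta\zeta\,y .
$$

Similarly, $\nabla\psi_b(\pi(y))=(\alpha/\zeta)\,y$ if $b\ne0$. So $y$ is of type B whenever both $a$ and $b$ are nonzero.

If $b=0$, then $\pi(y)=a/\mathbf 1^Ta$ minimizes $\psi_a$. Any index $j$ outside the support of $a$ gives $\nabla\psi_{e_j}(\pi(y))=y/\mathbf 1^Ta$. So $y$ is of type A. The case $a=0$ is symmetric.

By Lemma 4.1(b), no continuous rule with at most $d=2p+2$ directions is improving. □

This completes the proofs of Theorems 4.1 and 2.1.

## 5 Conclusions

D-MA was designed to make the experimental effort depend on the uncertainty rather than on the number of inputs. For strongly convex parametric models, this can be achieved together with exact optimality, however large the parameter box and however nonlinear the dependence on the parameters. It suffices to use $2p+2$ constant random directions and one direction computed from the model at the current point.

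In the worst case, this count cannot be reduced by any continuous rule that is exact and always provides descent. Dropping descent saves exactly one direction, and dropping continuity lowers the count to $p+2$. In particular, no choice of $p$ directions as a function of the operating point can make the first-order guarantee of Costello et al. (2016) exact for all models in the class.

Several questions remain. The lower bounds do not cover rules that use past measurements, the iteration counter or fresh randomness. The upper bounds assume exact measurements, no structural mismatch and an exact solution of (3.1), and they give no rate of convergence. Global convergence has been proved only without constraints and with a scaled quadratic on-line model. Finally, it is open whether $2p+2$ continuous directions can always give global convergence if the plant cost is allowed to rise along the way.
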